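\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Envy-free Allocation with Bounded Subsidy:\\ A Truthful-in-Expectation Mechanism for Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much money a truthful mechanism needs in order to divide indivisible items without envy. For $n$ agents with additive valuations and $m$ items of value at most one, the known truthful mechanism, VCG with an up-front subsidy, pays an amount proportional to $m$. We show that randomization removes the dependence on $m$. For equal entitlements, we give a polynomial time mechanism that is truthful in expectation and that, in every realization, allocates all items, is exactly envy-free, and pays each agent at most $4n^2$. For unequal integer entitlements, the mechanism is exactly weighted envy-free but may leave items unallocated. Their number and the subsidies are polynomial in the sum of the entitlements and independent of $m$. For two agents with any fixed entitlements, we prove that randomization is necessary: a deterministic truthful and weighted envy-free mechanism must pay $\Omega(m)$ or leave $\Omega(m)$ items unallocated.
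\end{abstract}

\section{Introduction}
\label{sec:intro}
When indivisible items are shared among several agents, some agent may have to end up preferring another agent's bundle. A small amount of outside money solves this problem. If valuations are additive and each item is worth at most one unit, then one unit per agent eliminates all envy, however many items there are \citep{Brustle}. Bounds independent of the number of items are also known when the agents have integer entitlements \citep{Elmalem,Merged}.

These results assume that the valuations are known. Usually they are reported by the agents, who may gain items or money by misreporting. \citet{Goko}, and \citet{Aziz} for weighted entitlements, showed that the VCG mechanism with an up-front subsidy is both truthful and envy-free. However, the up-front subsidy must allow an agent to buy all $m$ items. A third party who can afford it could give every agent the cash value of the entire estate.

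We ask whether a truthful mechanism can eliminate envy with a subsidy that does not grow with the number of items. To our knowledge, no such mechanism that allocates all items was known for general additive valuations, even with equal entitlements and even with randomization.

\paragraph{Contributions}
We give a positive answer for mechanisms that are truthful in expectation. Only the incentive guarantee involves an expectation. Envy-freeness and the subsidy bounds hold in every realized outcome. For additive valuations with item values in $[0,1]$, we prove the following.
\begin{enumerate}
\item For equal weights, there is a polynomial time mechanism that is truthful in expectation, always allocates all items, is always envy-free, and pays each agent at most $4n^2$. With item values in $[-1,1]$, the same holds with the bound $8n^2$ (Corollary~\ref{cor:equal}).
\item For positive integer weights $w_i$ with sum $W$, the mechanism is truthful in expectation and always weighted envy-free. It pays agent $i$ at most $4n^2w_iw_{max}$ and leaves at most $2nW\sum_j(w_{max}-w_j)$ items unallocated (Theorem~\ref{thm:main}).
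\item For two agents with any fixed weights, every deterministic truthful and weighted envy-free mechanism pays $\Omega(m)$ or leaves $\Omega(m)$ items unallocated in the worst case (Theorem~\ref{thm:lower}).
\end{enumerate}
Table~\ref{tbl:results} compares these results with VCG.

\begin{table}[t]
\caption{Worst-case subsidy per agent of truthful mechanisms whose outcomes are always weighted envy-free, for additive valuations with item values in $[0,1]$. The last row is a lower bound.}
\label{tbl:results}
\begin{center}\small
\begin{tabular}{llll}
Truthfulness & Weights & Unallocated items & Subsidy\\
\hline
Deterministic & any & $0$ & $m\,w_i/w_{min}$ \citep{Goko,Aziz}\\
In expectation & equal & $0$ & $4n^2$ [Cor~\ref{cor:equal}]\\
In expectation & integer & $2nW\sum_j(w_{max}-w_j)$ & $4n^2w_iw_{max}$ [Thm~\ref{thm:main}]\\
Deterministic & fixed, $n=2$ & $o(m)$ & $\Omega(m)$ [Thm~\ref{thm:lower}]\\
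\hline
\end{tabular}
\end{center}
\end{table}

The mechanism endows each agent with her proportional probability share of every item. She then sells her share of a bounded number of items to each other agent in a VCG auction. This is truthful and moves a bounded amount of money. The difficulty is to implement the resulting probabilities and expected payments \emph{exactly} by a lottery over envy-free outcomes. Rounding errors cannot simply be paid off, since an allocation with a positive envy cycle is not envy-freeable with any amount of money. Our main tool is a decomposition of the VCG utilities of a market with equal capacities. However the buyers' bundles are sampled, provided each sample has a fixed size and uniform marginals, these utilities are an average of utilities that are envy-free for the samples (Theorem~\ref{thm:sampling}).

\textbf{Organisation.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:decomposition} proves the decomposition, which Section~\ref{sec:mechanism} uses to build the mechanism. Section~\ref{sec:deterministic} contains the lower bound, and Section~\ref{sec:conclusions} lists open questions. The proofs of two auxiliary lemmas are in the Appendix.

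\section{Related Work}
\label{sec:related}
\subsection{Envy-free allocation with money}
\citet{HaSh} characterized the allocations that money can make envy-free. \citet{Brustle} proved that one unit per agent suffices for additive goods, and \citet{Lu} extended this to mixtures of goods and chores. \citet{PV} derive ex-ante envy-free lotteries from envy-freeable allocations. These results do not address incentives.

\citet{Papai} studied envy-freeness of the VCG mechanism \citep{Vickrey,Clarke,Groves} for superadditive valuations. \citet{Goko} gave a truthful mechanism with one unit of subsidy per agent for matroidal valuations, and one with $m$ units for superadditive valuations. They also showed that, for additive valuations, a subsidy of essentially $m$ is unavoidable if the allocation has to maximize social welfare. We therefore do not require this. \citet{Cohen} showed that VCG with Clarke payments is envy-free for additive buyers with equal capacities; the case of capacity one goes back to \citet{Leonard}. Theorem~\ref{thm:sampling} extends this fact from full bundles to random samples.

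\subsection{Fair allocation with entitlements}
Our starting point is the work of \citet{Aziz}, who characterized weighted envy-freeability, bounded the required subsidy for several classes of valuations, and gave the weighted version of VCG with an up-front subsidy. For additive valuations and integer weights, \citet{Elmalem} obtained a total subsidy of at most $W-w_{min}$ without a truthfulness guarantee. The two papers were later merged \citep{Merged}.

\subsection{Truthful fair allocation without money}
Without money, deterministic truthful mechanisms cannot guarantee envy-freeness up to one item, even for two agents, if all items must be allocated \citep{ABCM}. \citet{BST} proved that no deterministic truthful cake cutting mechanism for two agents is proportional. Our lower bound adapts their sequence of instances. Mechanisms that are truthful in expectation can achieve relaxations of envy-freeness \citep{BuTao} and approximate maximin shares \citep{BFM,MTW}. Like these works, and like \citet{LS} for auctions, we implement a truthful fractional rule by a lottery. In our setting, the payments have to be decomposed together with the allocation, subject to exact envy-freeness.

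\section{Model}
\label{sec:model}
There is a set $N$ of $n\ge2$ agents and a set $M$ of $m$ items. Agent $i$ has a publicly known weight $w_i>0$. Except in Section~\ref{sec:deterministic}, the weights are integers; rational entitlements can be scaled to this form. Let $W=\sum_iw_i$, $w_{max}=\max_iw_i$ and $w_{min}=\min_iw_i$. For equal entitlements we take $w_i=1$.

For a real function $f$ on items and a set $S$ of items, we write $f(S)=\sum_{g\in S}f(g)$. Agent $i$ has a private additive valuation given by $v_i:M\to[0,1]$. An \emph{allocation} $X=(X_1,\dots,X_n)$ consists of pairwise disjoint bundles, and it is \emph{complete} if they cover $M$. An \emph{outcome} $(X,p)$ adds a subsidy $p_i\ge0$ for each agent $i$, whose utility is then $v_i(X_i)+p_i$.

\begin{definition}[Weighted envy-freeness]
An outcome $(X,p)$ is \emph{weighted envy-free} if $(v_i(X_i)+p_i)/w_i\ge(v_i(X_j)+p_j)/w_j$ for all $i,j\in N$. For equal weights we simply say \emph{envy-free}.
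\end{definition}

In terms of the scaled utilities $U_j=\frac{W}{w_j}(v_j(X_j)+p_j)$, the condition reads
\begin{equation}\label{eq:wef}
U_i-U_j\ \ge\ \frac{W}{w_j}\bigl(v_i(X_j)-v_j(X_j)\bigr)\qquad\text{for all }i,j\in N.
\end{equation}

\begin{definition}[Truthfulness]
A \emph{mechanism} maps each profile of reported valuations to a lottery over outcomes. It is \emph{truthful in expectation} if, whatever the others report, each agent maximizes her expected utility by reporting her valuation. If every lottery consists of a single outcome, the mechanism is \emph{deterministic} and we simply say \emph{truthful}.
\end{definition}

The easiest way to be truthful in expectation is to give each item to agent $i$ with probability $w_i/W$ regardless of the reports. The next observation rules this out.

\begin{observation}\label{obs}
Suppose $v_i$ and $v_j$ agree on all items except $g$, and $v_i(g)>v_j(g)$. Then no weighted envy-free outcome gives $g$ to $j$.
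\end{observation}
\begin{proof}
If $g\in X_j$, adding \eqref{eq:wef} for $(i,j)$ and for $(j,i)$ gives $0\ge v_i(g)-v_j(g)$.
\end{proof}

Thus the mechanism must respond to an arbitrarily small disagreement between any two agents, even when other agents disagree far more.

\section{A General Decomposition and its Implications}
\label{sec:decomposition}
We first prove a statement about random directed graphs and then apply it to VCG utilities.

\subsection{Potentials in a random graph}
Fix $k\in N$. A \emph{potential} is a nonnegative vector $\mu\in\R^N$ with $\mu_k=0$. Let $\omega$ be a random variable with finitely many values. For each $\omega$, we are given lengths $r_\omega(l,i)\ge0$ for $l\in N\setminus\{k\}$ and $i\in N$, with $r_\omega(l,l)=0$.

\begin{definition}[Violation]
The \emph{violation} of a potential $\mu$ is
\[G_\omega(\mu)=\sum_{l\ne k}\ \max_{i\in N}\bigl(\mu_l-\mu_i-r_\omega(l,i)\bigr).\]
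Every term is nonnegative. We say $\mu$ is \emph{$\omega$-feasible} if $G_\omega(\mu)=0$, that is, if $\mu_l\le\mu_i+r_\omega(l,i)$ for all $l\ne k$ and all $i$.
\end{definition}

For $j\in N$, let
\[B_j=\max_{\mu}\bigl(\mu_j-\E\,G_\omega(\mu)\bigr),\]
where $\mu$ ranges over potentials. Clearly $B_k=0$. For $j\neq k$, the maximum is attained because the objective is concave, piecewise linear and at most $\E\,r_\omega(j,k)$. Different agents generally need different maximizers. Nevertheless, one random feasible potential realizes all the values $B_j$ at once.

\begin{theorem}\label{thm:potential}
There are $\omega$-feasible potentials $a^\omega$ such that $\E\,a^\omega_j=B_j$ for all $j\in N$.
\end{theorem}

The proof uses the following functions. For vectors, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum, $\one$ is the all-ones vector, and $\Sigma(y)$ is the sum of the coordinates of $y$. Given $x^1,\dots,x^q\in\R^q$, define on $\R^q$
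\[
\phi_e(\pi)=\max\Bigl\{0,\ \max_h\,(x^e_h-\pi_h)\Bigr\},\quad
L_e(\pi)=\Sigma(\pi)+\sum_{d=1}^{e}\phi_d(\pi),\quad
A_e(y)=\min_{\pi\ge y}L_e(\pi).
\]
Put $L=L_q$, $A=A_q$ and $\Delta_e=A_e-A_{e-1}$. Since $A_0=\Sigma$, we have $\sum_{e=1}^q\Delta_e=A-\Sigma$.

\begin{lemma}\label{lem:aux}
The following hold for all $y,y'\in\R^q$, $r\ge0$ and $1\le e\le q$.
\begin{enumerate}
\item[(i)] $\Delta_e(x^e)=0$.
\item[(ii)] If $y'\le y+r\one$, then $\Delta_e(y)\le\Delta_e(y')+r$.
\item[(iii)] $A$ is nondecreasing, and $A(y\vee y')+A(y\wedge y')\le A(y)+A(y')$.
\item[(iv)] If $A(y)=L(y)$, then $A(y+r\one)=L(y+r\one)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
The set of all vectors $\E\,a^\omega$, with each $a^\omega$ an $\omega$-feasible potential, is nonempty, compact and convex. If it does not contain $B$, then some linear function $c$ is strictly larger at $B$ than anywhere on this set. By compactness we may take $c$ to have rational coefficients, and hence integer coefficients. All vectors involved vanish at $k$, so we can choose the coefficient of $k$ to make the coefficients sum to zero. Thus
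\[c(\mu)=\sum_{h=1}^q\mu_{s_h}-\sum_{e=1}^q\mu_{t_e}\]
for some agents $s_1,\dots,s_q,t_1,\dots,t_q$, with repetitions allowed. It therefore suffices to find, for every such $c$, feasible potentials with $c(B)\le\E\,c(a^\omega)$.

Let $\mu^h$ be a potential attaining $B_{s_h}$. Define the following nonnegative vectors in $\R^q$, the second one for $l\ne k$ only:
\[
x(l)=(\mu^h_l)_{h},\qquad
x^\omega(l)=\bigwedge_{i\in N}\bigl(x(i)+r_\omega(l,i)\one\bigr),\qquad
z=(\mu^h_{s_h})_h.
\]
Then $x(k)=0$ and $x^\omega(l)\le x(l)$, and
\begin{equation}\label{eq:sumG}
\sum_hG_\omega(\mu^h)=\sum_{l\ne k}\bigl(\Sigma(x(l))-\Sigma(x^\omega(l))\bigr).
\end{equation}
We use Lemma~\ref{lem:aux} with $x^e=x(t_e)$, and set
\[\Psi_\omega=\sum_{l\ne k}\bigl(A(x(l))-A(x^\omega(l))\bigr).\]
Every term of this sum is nonnegative by (iii). The theorem follows from the two inequalities
\begin{align}
c(B)&\le\Sigma(z)-A(0)-\E\,\Psi_\omega,\label{eq:first}\\
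c(a^\omega)&\ge\Sigma(z)-A(0)-\Psi_\omega\quad\text{for some $\omega$-feasible }a^\omega.\label{eq:second}
\end{align}

\emph{Proof of \eqref{eq:first}.} For each $e$, define $\nu^e_l=\Delta_e(0)-\Delta_e(x(l))$. This is a potential, by (ii) with $r=0$. By (i), $\nu^e_{t_e}=\Delta_e(0)$. Since $x^\omega(l)\le x(i)+r_\omega(l,i)\one$, property (ii) gives
\[
\nu^e_l-\nu^e_i-r_\omega(l,i)=\Delta_e(x(i))-r_\omega(l,i)-\Delta_e(x(l))\le\Delta_e(x^\omega(l))-\Delta_e(x(l)).
\]
Take the maximum over $i$, and sum over $l\ne k$ and $e$. Using $\sum_e\Delta_e=A-\Sigma$ and \eqref{eq:sumG}, we obtain $\sum_eG_\omega(\nu^e)\le\sum_hG_\omega(\mu^h)-\Psi_\omega$. Hence
\[
\sum_eB_{t_e}\ge\sum_e\bigl(\nu^e_{t_e}-\E\,G_\omega(\nu^e)\bigr)\ge A(0)-\sum_h\E\,G_\omega(\mu^h)+\E\,\Psi_\omega.
\]
Subtracting this from $\sum_hB_{s_h}=\Sigma(z)-\sum_h\E\,G_\omega(\mu^h)$ gives \eqref{eq:first}.

\emph{Proof of \eqref{eq:second}.} Fix $\omega$. Call a vector $y$ \emph{settled} if
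\begin{enumerate}
\item[(a)] $A(y)=L(y)$, and
\item[(b)] for every $l\ne k$, $y\ge x^\omega(l)$ implies $y\ge x(l)$.
\end{enumerate}
We settle a vector by upward jumps. If (a) fails, we replace $y$ by a minimizer $\pi$ in the definition of $A(y)$. This restores (a) and leaves the value of $A$ unchanged, because $L(\pi)=A(y)\le A(\pi)\le L(\pi)$. If (b) fails for $l$, we replace $y$ by $y\vee x(l)$. As $y$ only increases, each $l$ causes at most one jump, so settling terminates.

At time $0$, start from $y=0$ and settle it. Then raise all coordinates at unit speed, which preserves (a) by (iv). Whenever a new inequality $y\ge x^\omega(l)$ becomes true, settle $y$ instantly. There are finitely many jumps in total. Let $y(\sigma)$ be the settled vector at time $\sigma\ge0$. It is right-continuous and satisfies $y(\sigma+r)\ge y(\sigma)+r\one$ for $r\ge0$. Define
\[a_l=\min\{\sigma\ge0: y(\sigma)\ge x(l)\}.\]
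Then $a$ is a potential. For $l\neq k$ and any $i$,
\[y\bigl(a_i+r_\omega(l,i)\bigr)\ge x(i)+r_\omega(l,i)\one\ge x^\omega(l),\]
so (b) gives $a_l\le a_i+r_\omega(l,i)$. Thus $a$ is $\omega$-feasible.

To bound $c(a)$, we follow $\Theta(y)=\Sigma(y\vee z)-A(y)$ through the process. Initially it equals $\Sigma(z)-A(0)$. It equals $0$ once $y$ dominates every $x(l)$, and hence $z$. A jump of the first kind does not decrease $\Theta$. A jump caused by $l$ decreases it by at most
\[A(y\vee x(l))-A(y)\le A(x(l))-A(y\wedge x(l))\le A(x(l))-A(x^\omega(l)),\]
by (iii) and $y\wedge x(l)\ge x^\omega(l)$. So all jumps together decrease $\Theta$ by at most $\Psi_\omega$.

Between jumps, (a) gives $\Theta(y)=\sum_h\max\{0,z_h-y_h\}-\sum_e\phi_e(y)$. At time $\sigma$, this decreases at the rate
\[
\#\{h:y_h(\sigma)<z_h\}-\#\{e:y(\sigma)\not\ge x(t_e)\}\ \le\ \#\{h:a_{s_h}>\sigma\}-\#\{e:a_{t_e}>\sigma\},
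\]
where we use that $z_h$ is the $h$-th coordinate of $x(s_h)$. The right-hand side integrates to $c(a)$. Hence $\Sigma(z)-A(0)\le\Psi_\omega+c(a)$, which is \eqref{eq:second}.
\end{proof}

\subsection{Sampling the outcome of a market}
\label{sec:market}
Fix an integer $K\ge1$. Let $\bar M$ consist of $M$ and $nK$ dummy items that every agent values at zero.

\begin{definition}[Market]
In \emph{market $k$}, agent $k$ is the seller and the other agents are buyers. Each buyer receives exactly $K$ items of $\bar M$, and the seller keeps the rest. Let $Z^k=(Z^k_j)_{j\in N}$ be such a partition that maximizes the welfare $\sum_jv_j(Z^k_j)$, and let $F^k$ be the maximum. For a buyer $j$, let $F^k_{-j}$ be the maximum welfare when $j$ receives nothing and every other buyer receives $K$ items. The \emph{Clarke utility} of $j$ is $b^k_j=F^k-F^k_{-j}$.
\end{definition}

These are transportation problems, so their linear relaxations have integral optimal solutions. For $\lambda\in\R^N$ with $\lambda_k=0$, let
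\[D^k(\lambda)=K\sum_{l\ne k}\lambda_l+\sum_{g\in\bar M}\max_{i\in N}\bigl(v_i(g)-\lambda_i\bigr).\]
Linear programming duality gives
\begin{equation}\label{eq:dual}
F^k=\min_\lambda D^k(\lambda),\qquad F^k_{-j}=\min_\lambda\bigl(D^k(\lambda)-K\lambda_j\bigr).
\end{equation}
Fix a minimizer $\lambda^k$ of $D^k$. By complementary slackness,
\begin{equation}\label{eq:cs}
v_j(g)-\lambda^k_j\ge v_i(g)-\lambda^k_i\qquad\text{for all }i,j\in N\text{ and }g\in Z^k_j.
\end{equation}
The seller keeps at least $K$ dummy items. Applying \eqref{eq:cs} to one of them shows $\lambda^k\ge0$.

Our mechanism gives each buyer only a random part of her bundle. We need utilities that are envy-free for each sample and whose mean is $b^k$. Neither of the two obvious choices works.

\begin{example}
Let $K=2$, and let the seller value everything at zero. There are two buyers and two real items. Buyer $j$ holds $g_j$ and a dummy item. The sample consists of the two real items or of the two dummy items, each with probability $1/2$.

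If both buyers value both real items at $1$, their Clarke utilities are $0$. Recomputing the Clarke utilities in the sample, with capacity one, gives them a positive mean. If instead buyer $j$ values only $g_j$, at $1$, her Clarke utility is $1$. Granting her this utility in every sample makes the seller envy her when the dummy items are drawn.
\end{example}

\begin{theorem}\label{thm:sampling}
Fix a market $k$. Let $Y=(Y_j)_{j\ne k}$ be arbitrarily correlated random sets with $Y_j\subseteq Z^k_j$. Suppose each item of $Z^k_j$ lies in $Y_j$ with probability $\rho_j>0$, and that $|Y_j|=\rho_jK$ always. Then there is a vector $\tilde b\in\R^N$, depending on $Y$, with $\tilde b_k=0$, such that for every buyer $j$:
\begin{enumerate}
\item[(a)] $\E\,\tilde b_j=b^k_j$;
\item[(b)] $\tilde b_j\ge K\lambda^k_j$ for every $Y$;
\item[(c)] $\tilde b_i-\tilde b_j\ge\bigl(v_i(Y_j)-v_j(Y_j)\bigr)/\rho_j$ for every $Y$ and every $i\in N$.
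\end{enumerate}
\end{theorem}
\begin{proof}
Write $\lambda=\lambda^k$. For $g\in Z^k_l$, let $r_g(i)=(v_l(g)-\lambda_l)-(v_i(g)-\lambda_i)$, which is nonnegative by \eqref{eq:cs}. For any $\mu\in\R^N$ with $\mu_k=0$, we have $D^k(\lambda+\mu)=F^k+H(\mu)$, where
\[H(\mu)=\sum_{l\in N}\ \sum_{g\in Z^k_l}\ \max_{i\in N}\bigl(\mu_l-\mu_i-r_g(i)\bigr).\]
By \eqref{eq:dual}, $b^k_j=K\lambda_j+\max_\mu(K\mu_j-H(\mu))$.

Replacing $\mu$ by its positive part $\mu^+$ does not decrease $\mu_j$. It also does not increase any term of $H$, since these terms and the $r_g(i)$ are nonnegative and $\mu_l^+-\mu_i^+\le\max\{0,\mu_l-\mu_i\}$. So we may restrict the maximum to potentials. For a potential, the terms of $H$ with $l=k$ vanish.

Given $Y$, choose $g_l$ uniformly from $Y_l$ for each buyer $l$. Let $\omega=(Y,(g_l)_{l\neq k})$ and $r_\omega(l,i)=r_{g_l}(i)$. Each item of $Z^k_l$ is chosen with probability $\rho_l/(\rho_lK)=1/K$. Hence $H(\mu)=K\,\E\,G_\omega(\mu)$ for every potential $\mu$, and $b^k_j=K\lambda_j+KB_j$.

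Take $a^\omega$ from Theorem~\ref{thm:potential} and set $\tilde b=K\lambda+K\,\E[a^\omega\mid Y]$. Then $\tilde b_k=0$, and (a) and (b) hold. Since $a^\omega_j-a^\omega_i\le r_{g_j}(i)$,
\[
\tilde b_j-\tilde b_i\le K\,\E\bigl[v_j(g_j)-v_i(g_j)\mid Y\bigr]=\bigl(v_j(Y_j)-v_i(Y_j)\bigr)/\rho_j,
\]
which is (c).
\end{proof}

\section{A Mechanism with Bounded Subsidy}
\label{sec:mechanism}
We now state the main result.

\begin{theorem}\label{thm:main}
For additive valuations with item values in $[0,1]$ and positive integer weights, there is a mechanism that is truthful in expectation and whose every outcome $(X,p)$ satisfies the following for the reported valuations.
\begin{enumerate}
\item It is weighted envy-free.
\item $0\le p_i\le4n^2w_iw_{max}$ for every agent $i$.
\item At most $2nW\sum_j(w_{max}-w_j)$ items are unallocated.
\item $v_i(X_i)+p_i\ge\frac{w_i}{W}v_i(M)$ for every agent $i$.
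\end{enumerate}
For rational reports, the lottery can be computed in time polynomial in $W$ and the size of the input.
\end{theorem}

\subsection{The mechanism}
We use all $n$ markets, with the parameters
\[
K=2nWw_{max},\qquad \beta_k=\frac{w_k}{w_{max}},\qquad
\rho^j_j=\frac{w_j}{W},\qquad \rho^k_j=\beta_k\frac{w_j}{W}\quad(k\ne j).
\]
Agent $j$ will receive each item of $Z^k_j$ through market $k$ with probability $\rho^k_j$. Since $\rho^k_j\le w_k/W$, market $k$ hands out at most the seller's share of each item. For equal weights, it hands out exactly this share.

Theorem~\ref{thm:sampling} will control envy toward the items that an agent buys. For the items that she keeps as a seller, we show that the markets leave room for a rounding error. This room is measured on the scale of the disagreement between the two agents concerned, which may be tiny.

For $i\ne j$, let $\tau_{ij}$ be the $K$-th largest value of $v_j(g)-v_i(g)$ over $g\in Z^j_j$. It is nonnegative because $Z^j_j$ contains at least $K$ dummy items. On $Z^j_j$, define
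\[f_{ij}(g)=\max\{v_i(g)-v_j(g),\,-\tau_{ij}\}\quad(i\ne j),\qquad f_{jj}(g)=v_j(g).\]

\begin{lemma}\label{lem:seller}
For $i\ne j$, we have $-\tau_{ij}\le f_{ij}\le\lambda^j_i$ on $Z^j_j$, and
\[F^i-F^j\ge f_{ij}(Z^j_j)+K\tau_{ij}.\]
\end{lemma}
\begin{proof}
By \eqref{eq:cs}, $v_i-v_j\le\lambda^j_i$ on $Z^j_j$. Together with $-\tau_{ij}\le0\le\lambda^j_i$, this gives the first claim.

Let $T$ consist of $K$ items of $Z^j_j$ with the largest values of $v_j-v_i$. Starting from $Z^j$, move $Z^j_j\setminus T$ from $j$ to $i$. Every agent other than $i$ now holds exactly $K$ items, so the partition is feasible in market $i$. Therefore $F^i-F^j\ge(v_i-v_j)(Z^j_j\setminus T)$. The right-hand side equals $f_{ij}(Z^j_j)+K\tau_{ij}$, since $f_{ij}=-\tau_{ij}$ on $T$ and $f_{ij}=v_i-v_j$ on $Z^j_j\setminus T$.
\end{proof}

The next lemma rounds all markets simultaneously. Its proof combines the method of \citet{BF} with dependent rounding \citep{GKPS}.

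\begin{lemma}\label{lem:round}
There is a lottery over families $Y=(Y^k_j)_{j,k\in N}$ of pairwise disjoint sets $Y^k_j\subseteq Z^k_j$ such that each item of $Z^k_j$ lies in $Y^k_j$ with probability $\rho^k_j$, and every family in the support satisfies:
\begin{enumerate}
\item[(i)] $|Y^k_j|=\rho^k_jK=2nw_jw_k$ for all $j\ne k$;
\item[(ii)] $|f_{ij}(Y^j_j)-\rho^j_jf_{ij}(Z^j_j)|\le2n\max_{g\in Z^j_j}|f_{ij}(g)|$ for all $i,j$;
\item[(iii)] at most $2nW\sum_j(w_{max}-w_j)$ items lie in none of the sets.
\end{enumerate}
For rational valuations, such a lottery with polynomial support can be computed in time polynomial in $W$ and the size of the input.
\end{lemma}

\begin{algorithm}
\caption{Truthful-in-expectation mechanism with bounded subsidy}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Reported valuations $v_1,\dots,v_n$
\STATE Add $nK$ dummy items. For each market $k$, compute $Z^k$, $F^k$, $\lambda^k$ and $b^k$
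\STATE Compute the lottery of Lemma~\ref{lem:round}
\STATE For each market $k$, compute vectors $\tilde b^k$ as in Theorem~\ref{thm:sampling} for the sets $(Y^k_j)_{j\ne k}$\label{line:lp}
\STATE Draw $Y$ and give each agent $j$ the bundle $X_j=M\cap\bigcup_kY^k_j$
\STATE Pay each agent $j$ the subsidy $p_j=2nWw_j+\rho^j_jF^j+\sum_{k\ne j}\rho^k_j\,\tilde b^k_j-v_j(X_j)$
\end{algorithmic}
\end{algorithm}

The mechanism is Algorithm~\ref{alg}. Theorem~\ref{thm:sampling} applies in line~\ref{line:lp} because of Lemma~\ref{lem:round}(i).

\subsection{Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Truthfulness.} Suppose agent $j$ has true valuation $v^*_j$ and reports $v_j$, and fix the other reports. By the probabilities in Lemma~\ref{lem:round} and by Theorem~\ref{thm:sampling}(a), her expected utility is
\[
2nWw_j+\sum_{k\in N}\rho^k_j\Bigl(v^*_j(Z^k_j)+\sum_{l\ne j}v_l(Z^k_l)\Bigr)-\sum_{k\ne j}\rho^k_jF^k_{-j}.
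\]
Neither $\rho^k_j$, nor $F^k_{-j}$, nor the set of feasible partitions of a market depends on her report. The expression in parentheses is the welfare of $Z^k$ under $(v^*_j,v_{-j})$. Reporting $v^*_j$ maximizes it for every $k$.

\emph{Weighted envy-freeness.} The scaled utility of agent $j$ is
\[U_j=2nW^2+F^j+\sum_{k\in N}\beta_k\tilde b^k_j,\]
where $\tilde b^j_j=0$. Fix $i\ne j$, and note that $2nW/w_j\le2nWw_j=\beta_jK\le K$. Since $v_i-v_j\le f_{ij}$ on $Z^j_j$, Lemma~\ref{lem:round}(ii), Lemma~\ref{lem:seller} and Theorem~\ref{thm:sampling}(b) give
\begin{align*}
\frac{W}{w_j}(v_i-v_j)(Y^j_j)
&\le f_{ij}(Z^j_j)+\frac{2nW}{w_j}\bigl(\tau_{ij}+\lambda^j_i\bigr)\\
&\le f_{ij}(Z^j_j)+K\tau_{ij}+\beta_jK\lambda^j_i\\
&\le F^i-F^j+\beta_j\bigl(\tilde b^j_i-\tilde b^j_j\bigr).
\end{align*}
For each $k\ne j$, Theorem~\ref{thm:sampling}(c) and $\beta_k/\rho^k_j=W/w_j$ give
\[\frac{W}{w_j}(v_i-v_j)(Y^k_j)\le\beta_k\bigl(\tilde b^k_i-\tilde b^k_j\bigr).\]
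The sum of these $n$ inequalities is \eqref{eq:wef}.

\emph{Subsidies.} We can write
\begin{equation}\label{eq:pay}
\begin{split}
p_j-2nWw_j={}&\rho^j_j\sum_{l\ne j}v_l(Z^j_l)+\bigl(\rho^j_jv_j(Z^j_j)-v_j(Y^j_j)\bigr)\\
&+\sum_{k\ne j}\bigl(\rho^k_j\tilde b^k_j-v_j(Y^k_j)\bigr).
\end{split}
\end{equation}
The first term lies between $0$ and $\rho^j_j(n-1)K=2n(n-1)w_jw_{max}$. The second lies in $[-2n,2n]$, by Lemma~\ref{lem:round}(ii) for $f_{jj}$. Parts (b) and (c) of Theorem~\ref{thm:sampling}, the latter with $i=k$, give
\begin{equation}\label{eq:third}
-v_j(Y^k_j)\le\rho^k_j\tilde b^k_j-v_j(Y^k_j)\le-v_k(Y^k_j).
\end{equation}
As $|Y^k_j|=2nw_jw_k$, the third term of \eqref{eq:pay} lies between $-2nw_j(W-w_j)$ and $0$. Hence $p_j\ge2nw_j^2-2n\ge0$. Since $W\le nw_{max}$, we also have
\[p_j\le2nWw_j+2n(n-1)w_jw_{max}+2n\le4n^2w_jw_{max}.\]

\emph{Remaining claims.} Property 3 is Lemma~\ref{lem:round}(iii). Giving only dummy items to the buyers shows $F^i\ge v_i(M)$. So $U_i\ge v_i(M)$, which is property 4. The markets are transportation problems of polynomial size. Given the lottery of Lemma~\ref{lem:round}, conditions (a)--(c) of Theorem~\ref{thm:sampling} form a feasible linear system of polynomial size in the vectors $\tilde b^k(Y)$. Thus line~\ref{line:lp} also takes polynomial time.
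\end{proof}

\subsection{Equal entitlements}
For equal weights nothing is left unallocated, so the mechanism is also meaningful when some items are chores.

\begin{corollary}\label{cor:equal}
For equal weights and additive valuations with item values in $[0,1]$, there is a polynomial time mechanism that is truthful in expectation and whose every outcome is complete, is envy-free, and pays each agent at most $4n^2$. For item values in $[-1,1]$, the same holds with the bound $8n^2$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:main} with $w_i=1$. The proofs of truthfulness, envy-freeness and property 3 do not use the signs of the values. For values in $[-1,1]$, the three terms on the right of \eqref{eq:pay} have absolute values at most $2n(n-1)$, $2n$ and, by \eqref{eq:third}, $2n(n-1)$. Their sum therefore lies in $[-4n^2,4n^2]$. Replacing the common constant $2nWw_j=2n^2$ in the payments by $4n^2$ gives the second claim.
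\end{proof}

\section{Deterministic Mechanisms}
\label{sec:deterministic}
We show that Theorem~\ref{thm:main} has no deterministic counterpart. A truthful mechanism with small subsidies is nearly truthful and nearly proportional when the money is ignored. This lets us adapt the cake cutting instances of \citet{BST} to weights and payments.

\begin{theorem}\label{thm:lower}
Fix two agents with arbitrary positive weights. There is a constant $c>0$, depending only on the weights, with the following property. Consider a deterministic truthful mechanism for $m$ items and additive valuations with item values in $[0,1]$. If it always returns a weighted envy-free outcome with subsidies at most $P$ and at most $R$ unallocated items, then $P+R\ge cm$.
\end{theorem}
\begin{proof}
Let $\alpha=w_1/W$ and $\varepsilon=\alpha^2(1-\alpha)/2$. We write $x\lesssim y$ if $x\le y+C(P+R)$ for a constant $C$ depending only on $\alpha$. We write $x\approx y$ if $x\lesssim y$ and $y\lesssim x$. The goal is to show $m\lesssim0$.

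Let $X(u,u')$ be the bundle of agent 1 when the reports are $(u,u')$. Up to $R$ items, agent 2 receives its complement. Weighted envy-freeness implies
\begin{equation}\label{eq:prop}
u(X(u,u'))\gtrsim\alpha\,u(M),\qquad u'(X(u,u'))\lesssim\alpha\,u'(M).
\end{equation}
For every alternative report $\tilde u$, truthfulness implies
\begin{align}
u(X(u,u'))&\gtrsim u(X(\tilde u,u')),\label{eq:t1}\\
u'(X(u,u'))&\lesssim u'(X(u,\tilde u)).\label{eq:t2}
\end{align}
Write $\one_Q$ for the indicator function of $Q\subseteq M$. Let $S=X(\one_M,\one_M)$ and $T=M\setminus S$. By \eqref{eq:prop}, $|S|\approx\alpha m$.

First, suppose $u'=1$ on $T$ and $u'\le1/2$ on $S$, and let $X=X(\one_M,u')$. By \eqref{eq:prop}, $|S\setminus X|\lesssim|X\setminus S|$. By \eqref{eq:t2}, $u'(X)\lesssim u'(S)$, so $|X\setminus S|\lesssim\frac12|S\setminus X|$. Consequently, the symmetric difference satisfies
\begin{equation}\label{eq:same}
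|X(\one_M,u')\,\triangle\,S|\lesssim0\qquad\text{for every such }u'.
\end{equation}

Second, let $X'=X(\frac12(\one_M+\one_T),\one_T)$. By \eqref{eq:t1} for $u=\one_M$ and by \eqref{eq:same}, $|X'|\lesssim\alpha m$. By \eqref{eq:prop}, $|X'\cap T|\lesssim\alpha|T|$ and $|X'|+|X'\cap T|\gtrsim\alpha m+\alpha|T|$. Therefore $|X'|\approx\alpha m$ and $|X'\cap T|\approx\alpha|T|$. The set $Q=X'\cap S$ thus has size $|Q|\approx\alpha^2m$.

Third, let $u_1=\one_Q+\varepsilon\one_T$ and $X''=X(u_1,\one_T)$. By \eqref{eq:t1}, $u_1(X'')\gtrsim u_1(X')$. Since $Q\subseteq X'$, this gives $|X''\cap T|\gtrsim|X'\cap T|\approx\alpha|T|$.

Finally, let $u_2=\frac12\one_Q+\one_T$ and $X^*=X(u_1,u_2)$. By \eqref{eq:t2} for $u'=\one_T$, we have $|X^*\cap T|\gtrsim|X''\cap T|\gtrsim\alpha|T|$. The second part of \eqref{eq:prop} then yields $|X^*\cap Q|\lesssim\alpha|Q|$. On the other hand, \eqref{eq:t1} and \eqref{eq:same} give
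\[|X^*\cap Q|+\varepsilon m\ge u_1(X^*)\gtrsim u_1(X(\one_M,u_2))\gtrsim|Q|.\]
Hence $2\varepsilon m\approx(1-\alpha)|Q|\lesssim\varepsilon m$, and so $m\lesssim0$.
\end{proof}

For two agents with fixed weights, VCG with an up-front subsidy therefore uses the optimal amount of money, up to a constant factor, among deterministic truthful and weighted envy-free mechanisms that allocate all items.

\section{Conclusions}
\label{sec:conclusions}
For additive valuations and equal entitlements, truthfulness in expectation is compatible with complete and exactly envy-free outcomes, at a cost that does not depend on the number of items. For integer entitlements the same holds, except that a bounded number of items may remain unallocated. Already for two agents, no deterministic mechanism achieves this.

Several questions remain. For unequal weights, we do not know whether every item can be allocated. We also do not know whether irrational weights can be handled, since our proof needs the sizes $|Y^k_j|$ to be exactly proportional to the weights. For equal weights, there is a gap between our bound of $4n^2$ per agent and the single unit that suffices without truthfulness. Finally, Theorem~\ref{thm:lower} is proved only for two agents, and it would be interesting to extend it to every $n$.

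\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:aux}]
Property (i) holds because $\phi_e(\pi)=0$ whenever $\pi\ge x^e$. The other properties follow from one inequality, known in discrete convex analysis as translation submodularity \citep{Murota}. For $\pi,\pi'\in\R^q$ and $r\ge0$, let
\[\overline\pi=\pi\vee(\pi'-r\one),\qquad\underline\pi=(\pi+r\one)\wedge\pi'.\]
We claim that for $0\le e\le q$,
\begin{equation}\label{eq:ts}
L_e(\overline\pi)+L_e(\underline\pi)\le L_e(\pi)+L_e(\pi').
\end{equation}
Since $\overline\pi+\underline\pi=\pi+\pi'$, it suffices to prove the same inequality for each $\phi_d$. Let $\gamma=\max_h(x^d_h-\pi_h)$ and $\gamma'=\max_h(x^d_h-\pi'_h)$. The corresponding maximum is at most $\min\{\gamma,\gamma'+r\}$ for $\overline\pi$, and equals $\max\{\gamma-r,\gamma'\}$ for $\underline\pi$. These two numbers lie between $\gamma$ and $\gamma'$ and have sum $\gamma+\gamma'$. As $t\mapsto\max\{0,t\}$ is convex and nondecreasing, \eqref{eq:ts} follows.

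For (ii), let $\pi\ge y$ attain $A_{e-1}(y)$ and let $\pi'\ge y'$ attain $A_e(y')$. Then $\overline\pi\ge y$, $\underline\pi\ge y'$ and $\phi_e(\overline\pi)\le\phi_e(\pi')+r$. By \eqref{eq:ts} for $e-1$,
\begin{align*}
A_e(y)+A_{e-1}(y')&\le L_{e-1}(\overline\pi)+\phi_e(\overline\pi)+L_{e-1}(\underline\pi)\\
&\le L_{e-1}(\pi)+L_e(\pi')+r=A_{e-1}(y)+A_e(y')+r.
\end{align*}

For (iii), monotonicity is clear. The inequality follows from \eqref{eq:ts} with $r=0$, applied to minimizers for $A(y)$ and $A(y')$.

For (iv), take any $\pi'\ge y+r\one$ and apply \eqref{eq:ts} with $\pi=y$. This gives $L(\pi'-r\one)+L(y+r\one)\le L(y)+L(\pi')$. Since $L(\pi'-r\one)\ge A(y)=L(y)$, we get $L(y+r\one)\le L(\pi')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For each $g\in\bar M$ and each market $k$, introduce a variable $\xi_{gk}$ with initial value $\rho^k_j$, where $j$ is the agent with $g\in Z^k_j$. Introduce also a variable $\xi_{g0}$ with initial value $1-\sum_{k\in N}\xi_{gk}\ge0$. We partition the variables into classes of two kinds.

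For each $j$, the variables $\xi_{gj}$ with $g\in Z^j_j$ form a \emph{seller class}. For each $j\ne k$, the variables $\xi_{gk}$ with $g\in Z^k_j$ form an \emph{exact class}, whose sum is the integer $2nw_jw_k$. The variables $\xi_{g0}$ form one more exact class, whose sum is the integer
\[
\sum_k\sum_{j\ne k}K\Bigl(\frac{w_k}{W}-\rho^k_j\Bigr)=2n\sum_k\sum_{j\ne k}w_k(w_{max}-w_j)\le2nW\sum_j(w_{max}-w_j).
\]

Call a variable \emph{fractional} if it lies strictly between $0$ and $1$. In each step we change only fractional variables, and we preserve
\begin{enumerate}
\item the sum of the variables of each item, which is $1$;
\item the sum of each exact class;
\item the $n$ quantities $\sum_{g\in Z^j_j}f_{ij}(g)\xi_{gj}$, $i\in N$, for each $j$ whose seller class currently has more than $2n$ fractional variables.
\end{enumerate}
Suppose there are $t>0$ fractional variables, $t'$ of them in seller classes. An integer sum that involves a fractional variable involves at least two. So at most $t/2$ equations of the first type and at most $(t-t')/2$ of the second type involve fractional variables. If $t'>0$, there are fewer than $t'/2$ equations of the third type. If $t'=0$, there are none of the third type, and the others are linearly dependent: each of the first two types sums to the total of all fractional variables. In both cases the rank is less than $t$, so some nonzero direction preserves all the equations.

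Move forward or backward along this direction until a further variable reaches $0$ or $1$. Choose between the two moves at random so that the expected change is zero. After at most $(n+1)|\bar M|$ steps, all variables are integral and their expectations equal their initial values. Let $Y^k_j=\{g\in Z^k_j:\xi_{gk}=1\}$. These sets have the required probabilities. They are disjoint by the equations of the first type, and they satisfy (i) and (iii) by those of the second type. Each quantity of the third type stays fixed until its class has at most $2n$ fractional variables. Each of these variables then has a net change of at most $1$, which gives (ii).

To compute the lottery, keep a list of points whose convex hull contains the initial point. In each round, replace every non-integral point by its two successors. Then find a basic solution of the linear system that expresses the initial point as a convex combination of the list, and delete the unused points. At most $(n+1)|\bar M|+1$ points remain. Each direction is computed from the coefficients of the equations alone, and each step applies an affine map of polynomial encoding length. Hence all numbers have polynomial encoding length throughout the at most $(n+1)|\bar M|$ rounds.
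\end{proof}

\begin{thebibliography}{99}
\bibitem[Amanatidis et~al.(2017)]{ABCM} G.~Amanatidis, G.~Birmpas, G.~Christodoulou, and E.~Markakis. Truthful allocation mechanisms without payments: Characterization and implications on fairness. In \emph{EC}, 2017. arXiv:1705.10706.

\bibitem[Aziz et~al.(2024)]{Aziz} H.~Aziz, X.~Huang, K.~Kimura, I.~Saha, Z.~Sun, M.~Suzuki, and M.~Yokoo. Weighted envy-free allocation with subsidy. arXiv:2408.08711, 2024.

\bibitem[Babaioff et~al.(2026)]{BFM} M.~Babaioff, U.~Feige, and N.~Manaker Morag. Truthful-in-expectation mechanisms for MMS approximation. arXiv:2604.27211, 2026.

\bibitem[Beck and Fiala(1981)]{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1981.

\bibitem[Brustle et~al.(2020)]{Brustle} J.~Brustle, J.~Dippel, V.~V. Narayan, M.~Suzuki, and A.~Vetta. One dollar each eliminates envy. In \emph{EC}, 2020.

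\bibitem[Bu et~al.(2023)]{BST} X.~Bu, J.~Song, and B.~Tao. On existence of truthful fair cake cutting mechanisms. \emph{Artificial Intelligence}, 2023. arXiv:2104.07387.

\bibitem[Bu and Tao(2024)]{BuTao} X.~Bu and B.~Tao. Truthful and almost envy-free mechanism of allocating indivisible goods: The power of randomness. arXiv preprint, 2024.

\bibitem[Clarke(1971)]{Clarke} E.~H. Clarke. Multipart pricing of public goods. \emph{Public Choice}, 11, 1971.

\bibitem[Cohen et~al.(2010)]{Cohen} E.~Cohen, M.~Feldman, A.~Fiat, H.~Kaplan, and S.~Olonetsky. Truth and envy in capacitated allocation games. arXiv:1003.5326, 2010.

\bibitem[Gandhi et~al.(2006)]{GKPS} R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{Journal of the ACM}, 53, 2006.

\bibitem[Goko et~al.(2024)]{Goko} H.~Goko, A.~Igarashi, Y.~Kawase, K.~Makino, H.~Sumita, A.~Tamura, Y.~Yokoi, and M.~Yokoo. A fair and truthful mechanism with limited subsidy. \emph{Games and Economic Behavior}, 2024. arXiv:2105.01801.

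\bibitem[Groves(1973)]{Groves} T.~Groves. Incentives in teams. \emph{Econometrica}, 41, 1973.

\bibitem[Halpern and Shah(2019)]{HaSh} D.~Halpern and N.~Shah. Fair division with subsidy. In \emph{SAGT}, 2019.

\bibitem[Klein Elmalem et~al.(2024)]{Elmalem} N.~Klein Elmalem, R.~Gonen, and E.~Segal-Halevi. Weighted envy freeness with bounded subsidies. arXiv:2411.12696, 2024.

\bibitem[Klein Elmalem et~al.(2025)]{Merged} N.~Klein Elmalem, H.~Aziz, R.~Gonen, X.~Huang, K.~Kimura, I.~Saha, E.~Segal-Halevi, Z.~Sun, M.~Suzuki, and M.~Yokoo. Whoever said money won't solve all your problems? Weighted envy-free allocation with subsidy. arXiv:2502.09006, 2025.

\bibitem[Lavi and Swamy(2011)]{LS} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{Journal of the ACM}, 58, 2011.

\bibitem[Leonard(1983)]{Leonard} H.~B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy}, 91, 1983.

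\bibitem[Lu et~al.(2026)]{Lu} X.~Lu, S.~Mackenzie, and M.~Suzuki. Optimal subsidy bounds for goods and chores: One dollar each suffices. arXiv:2607.10089, 2026.

\bibitem[Ma et~al.(2026)]{MTW} M.~Ma, B.~Tao, and F.~Wang. Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670, 2026.

\bibitem[Murota(2003)]{Murota} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem[Panchapakesan and Vaish(2026)]{PV} S.~Panchapakesan and R.~Vaish. Best-of-both-worlds fair division via subsidies. arXiv:2610.14994, 2026.

\bibitem[P\'apai(2003)]{Papai} S.~P\'apai. Groves sealed bid auctions of heterogeneous objects with fair prices. \emph{Social Choice and Welfare}, 20, 2003.

\bibitem[Vickrey(1961)]{Vickrey} W.~Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16, 1961.
\end{thebibliography}

\end{document}
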